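# How Many Friends Do You Need? A Square-Root Law for Likelihood-Based Collaboration in High-Dimensional Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedeRiCo lets each of $K$ clients weight $K$ models by their likelihood on its own data, and was reported to beat local training consistently. We determine how far such a guarantee can go for Gaussian mean estimation in dimension $d\gg\log K$. Suppose that the clients form groups of at least $K^\gamma$ members with identical means, where $\gamma<1$, and that the likelihood may be tempered. For global maximizers of the mixture likelihood at the best temperature, the worst-case error relative to local training tends to $\min\{1,(1-\gamma)/\gamma\}$. A constant-factor gain can therefore be guaranteed exactly when $\gamma>1/2$, although a pairwise test has vanishing relative error as soon as the group size grows. One instance defeats all temperatures simultaneously. The same lower bound holds in every round of the all-to-all iteration, run at a preset temperature from the locally trained models. For a learned shared prior, we also find the exact worst-case error of an individual client for each fixed $K$ as $d\to\infty$.

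## 1 Introduction

Personalized federated learning (FL) is useful to a client only if it improves on training alone. Sui et al. (2022) proposed FedeRiCo with this benchmark in mind. The method keeps one model per client, weights the models by a softmax of their training losses, and predicts with the weighted average. It was the only method in their experiments that always beat local training. Their theorem concerns convergence to a stationary point, and leaves open whether the likelihood favors the right collaborators.

For intuition, consider $r$ groups of $m$ clients who estimate mean vectors. Members of a group, whom we call *friends*, have the same mean. Let each local estimate have squared error $1$, and let the group means be orthogonal with squared norm $\tau$. In high dimension, the estimates in a group form a nearly regular simplex with $m$ vertices. The group means form one with $r$ vertices.

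A mixture likelihood charges $\log q$ for keeping $q$ components apart. At inverse temperature $\lambda$, it should therefore merge friends only if $\lambda/2<\log m$, and separate groups only if $\lambda\tau/2>\log r$. No temperature does both when $\tau<\log r/\log m$. We prove that this conflict determines the worst-case error.

**Our contributions** We study Gaussian mean estimation with $d\gg\log K$.

- For global optima, we find the limiting worst-case error at the best temperature. The threshold for a guaranteed constant-factor gain is a group size of $K^{1/2+o(1)}$, even if the temperature is chosen in hindsight (Theorem 1).
- We compute the same limit at every noncritical temperature (Theorem 2).
- We extend the lower bound to all rounds of the all-to-all iteration, run at a preset temperature from the local models (Theorem 3).
- For global optima with a learned shared prior, we bound each client's error. The bound is asymptotically exact for every fixed $K$ (Theorem 4).

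**Paper outline** Section 2 reviews earlier work. Section 3 gives the model and the theorems, Section 4 compares the resulting errors, and Section 5 concludes. The proofs are in the appendix.

## 2 Related work for likelihood-based collaboration

**Mixture and clustering methods** FedEM (Marfoq et al., 2021) and FedeRiCo have stationarity guarantees. HypCluster (Mansour et al., 2020) fits a prescribed number of models. Sinha and Chatterjee (2026) study collapse caused by initialization in clustered FL. Our main obstruction persists under exact optimization.

**Empirical Bayes** With a learned shared prior, the estimator below is a tempered version of the denoiser based on the nonparametric maximum likelihood estimator (NPMLE) (Lindsay, 1983; Jiang and Zhang, 2009). The closest positive result is due to Saha and Guntuboyina (2020). With $r$ distinct means, their denoiser is within $r/K$ of the oracle Bayes rule, up to dimension-dependent logarithmic factors. Those factors make the bound uninformative when $d\gg\log K$. Zhang and Volgushev (2026) and Han et al. (2026) give further adaptation results for the untempered NPMLE. Zhang et al. (2022) observed numerically that it deteriorates as $d$ grows.

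**Tempering** The free-energy view of soft clustering, which we use throughout, comes from deterministic annealing (Rose et al., 1990). Serov et al. (2026) describe how a misspecified variance collapses the fitted means. Lederman et al. (2026) show that nearly every partition is a fixed point of Lloyd's algorithm in high dimension and high noise. To our knowledge, the worst-case error with one model per client and a freely tuned temperature had not been determined.

**Other approaches** Marienwald et al. (2021) and Blanchard et al. (2024) test which means are close and then average them. The latter work approaches the oracle improvement as the dimension grows. We use this idea as a benchmark. We also borrow the simplex picture of high-dimensional data (Hall et al., 2005), the extremal calculation for the inequality of Kearns and Saul (1998), and the critical point of the mean-field Potts model (Ellis and Wang, 1990).

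## 3 The Limits of Choosing Collaborators by Likelihood

### 3.1 Problem Formulation

There are $K\ge2$ clients with equally many spherical Gaussian samples. We choose units so that the sample mean of client $i$ is
$$x_i=\theta_i+\xi_i\in\mathbb R^d,\qquad \xi_i\sim N(0,I_d/d)\ \text{independently}.$$
Predictions $\hat\theta_i$ have errors $L_i=\|\hat\theta_i-\theta_i\|^2$ and $L=\frac1K\sum_iL_i$. Local training predicts $x_i$ and has $\mathbb EL=1$.

A *group* is a maximal set of clients with the same mean. Let $\Theta_m$ be the set of $\theta=(\theta_1,\dots,\theta_K)$ whose groups all have size at least $m$. In particular, $\Theta_1$ is unrestricted.

Up to a constant, the negative log-likelihood of a model $\phi$ on client $i$ is $\frac d2\|x_i-\phi\|^2$. We replace the factor $d$ by an arbitrary inverse temperature $\lambda>0$, which covers every rescaling of the loss. For models $\Phi=(\phi_1,\dots,\phi_K)$ and a probability vector $\pi$, define
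$$F_\lambda(\Phi,\pi)=-\frac1K\sum_{i=1}^K\log\sum_{j=1}^K\pi_j\,e^{-\lambda\|x_i-\phi_j\|^2/2}.\tag{1}$$
The weights and predictions are
$$w_{ij}\propto\pi_j\,e^{-\lambda\|x_i-\phi_j\|^2/2},\qquad\sum_jw_{ij}=1,\qquad\hat\theta_i=\sum_jw_{ij}\phi_j.\tag{2}$$

We treat two variants.

- **Uniform prior.** Here $\pi_j=1/K$. The stationary points of (1) are the fixed points of FedeRiCo with moving-average losses and all-to-all communication.
- **Shared prior.** Here $\pi$ is also optimized, as in Remark 2 of Sui et al. (2022).

An *optimal fit* is a global minimizer of (1) in the chosen variant. One exists, because projecting the models onto the convex hull of the data cannot increase (1). Expectations refer to any measurable choice of optimal fit.

**Remark 1** Sui et al. derive their method from an objective in which every client has its own free prior. Every global optimum of that objective predicts $\hat\theta_i=x_i$, so it cannot improve on local training here.

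**Assumption 1.** $K\to\infty$, $d/\log K\to\infty$, $m$ divides $K$, and $\log m/\log K\to\gamma\in[0,1)$.

Throughout, we write
$$\epsilon=10\sqrt{\log(Kd)/d},\qquad\rho=\min\{1,(1-\gamma)/\gamma\},$$
with $\rho=1$ when $\gamma=0$.

### 3.2 The error of optimal fits

**Theorem 1 (Square-root law).** *Under Assumption 1, for either prior and every $\delta>0$:*

*(a) There are instances $\theta\in\Theta_m$ with $\max_i\|\theta_i\|\le1$ on which, with probability tending to one, $L\ge\rho-\delta$ holds simultaneously for all $\lambda>0$ and all optimal fits.*

*(b) There is a constant $c>0$ such that optimal fits at $\lambda=c\log K$ satisfy $\limsup\sup_{\theta\in\Theta_m}\mathbb EL\le\rho+\delta$.*

Part (a) covers every rule for selecting the temperature, including one that knows $\theta$. Part (b) follows from a more detailed result.

**Theorem 2 (Error at a given temperature).** *Under Assumption 1, let $\lambda$ be deterministic with $\lambda/\log K\to c\in[0,\infty]$. For optimal fits with either prior,*
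$$\sup_{\theta\in\Theta_m}\mathbb EL\ \longrightarrow\ \begin{cases}\infty,&c=0,\\ 2(1-\gamma)/c,&0<c<2\gamma,\\ \max\{1,\ 2/c-1\},&2\gamma<c\le\infty.\end{cases}$$

**Remark 2** Taking $m=1$ shows that optimal fits are asymptotically never worse than local training if and only if $c\ge1$. The single choice $\lambda=\log K$ has this property, and also achieves error $2(1-\gamma)<1$ for every $\gamma>1/2$. The untempered likelihood has $c=\infty$ and gains nothing asymptotically.

### 3.3 The all-to-all iteration

An algorithm need not reach an optimal fit, so we also study the iterates. Let $\ell^t_{ij}=\frac\lambda2\|x_i-\phi_j^{t-1}\|^2$, and fix a momentum $\beta\in(0,1]$. Round $t\ge1$ has two steps.

- **E-step:** Set $A^1=\ell^1$, and $A^t=(1-\beta)A^{t-1}+\beta\ell^t$ for $t>1$. Let $w^t_{ij}=e^{-A^t_{ij}}/\sum_ke^{-A^t_{ik}}$.
- **M-step:** With $p^t_j(i)=w^t_{ij}/\sum_kw^t_{kj}$, set $\phi_j^t=(1-\alpha_j^t)\phi_j^{t-1}+\alpha_j^t\sum_ip^t_j(i)x_i$.

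The numbers $\alpha_j^t\in[0,1]$ are arbitrary and may depend on the data. This includes exact M-steps and gradient steps of size at most $1/(\lambda K)$. We start the moving average at the first loss, whereas Sui et al. start it at zero. Let $L^t$ be the error of the predictions $\hat\theta^t_i=\sum_jw^t_{ij}\phi_j^t$.

**Theorem 3 (Iterates).** *Under Assumption 1, let $\lambda$ be any deterministic sequence.*

*(a) If $\phi_j^0=x_j$, then for every $\delta>0$ there are instances in $\Theta_m$ on which $\inf_{t\ge1}L^t\ge\rho-\delta$ with probability tending to one.*

*(b) Let $\phi_j^0\sim N(0,\sigma^2I_d/d)$ independently of the data, with $\sigma$ fixed, and let $\lambda=O(\log K)$. For every constant $C$ there are instances in $\Theta_m$ on which $\inf_{t\ge1}L^t\ge C$ with probability tending to one.*

### 3.4 Guarantees for individual clients

For the shared prior, the threshold $\lambda\approx\log K$ has an exact form that protects every client. For $q>1$, define
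$$\kappa(q)=\frac{2(q-1)}{q-2}\log(q-1),\qquad\kappa(2)=2.$$
At integers $q$, this is the critical inverse temperature of the $q$-state mean-field Potts model.

**Theorem 4 (Individual clients).** *Consider optimal fits with the shared prior, and put*
$$R=1+\Big(1-\frac1K\Big)\Big(\frac{\kappa(K)}\lambda-2\Big)_+.$$

*(a) Suppose $\epsilon\le1/8$. For every $\theta$, with probability at least $1-1/d$, all $\lambda$, all optimal fits and all clients satisfy*
$$L_i\le R+\epsilon\big(8+4\sqrt{\kappa(K)/\lambda}\big).$$

*(b) Fix $K$, $\lambda$ and $\delta>0$, and let $d\to\infty$. There are instances on which $\min_iL_i\ge R-\delta$ for all optimal fits, with probability tending to one.*

Thus, for fixed $K$ and $d\to\infty$, no client can be harmed if and only if $\lambda\ge\kappa(K)/2$.

## 4 Performance comparison

The lower bounds are specific to likelihood-based selection. Following the test-then-average idea, let client $i$ average all $x_k$ with $\|x_i-x_k\|^2\le2(1+4\epsilon)$. Suppose $\epsilon\le1/8$. By (3) and (4) below, with probability at least $1-1/d$ this set contains the whole group of $i$, and all its members satisfy $\|\theta_k-\theta_i\|^2\le32\epsilon$. Expanding the square then gives $L_i\le1/m+O(\epsilon)$.

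Table 1 collects the resulting limits. No simulations are involved.

**Table 1:** Limiting worst-case error over $\Theta_m$ under Assumption 1. The last row is a limit in probability.

| Method | $\gamma=1/3$ | $\gamma=2/3$ | $\gamma=9/10$ |
|---|---|---|---|
| Local training | 1 | 1 | 1 |
| Optimal fit, untempered | 1 | 1 | 1 |
| Optimal fit, $\lambda=\frac12\log K$ | 8/3 | 4/3 | 2/5 |
| Optimal fit, $\lambda=\log K$ | 1 | 2/3 | 1/5 |
| Optimal fit, best $\lambda$ in hindsight | 1 | 1/2 | 1/9 |
| Test, then average | 0 | 0 | 0 |

Even with $K^{0.9}$ friends per client, no temperature guarantees more than a ninefold improvement in the limit.

## 5 Conclusion and Future Work

In high-dimensional Gaussian mean estimation, maximizing a tempered likelihood with one model per client guarantees a constant-factor gain only above the group size $K^{1/2+o(1)}$. For groups of size $K^\gamma$ with $1/2<\gamma<1$, the best guaranteed improvement is the factor $\gamma/(1-\gamma)$.

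These results do not contradict the experiments of Sui et al. We have not analyzed arbitrary local optima, their sampling of neighbors, or random initialization with $\lambda\gg\log K$, which includes the untempered case. It remains open whether any of these can provably avoid the barrier.

# Appendix

## A Derivations

**Geometry of the data** Assume $\epsilon\le1/8$. Let $\mathcal E$ be the event that, for all $i,k,l$,
$$|\langle\xi_i,\xi_k\rangle-\mathbf 1\{i=k\}|\le\epsilon,\qquad|\langle\xi_l,y\rangle|\le\epsilon\|y\|\quad\text{for }y\in\{\theta_i,\ \theta_i-\theta_k\}.\tag{3}$$
Apply $\Pr(|\chi_d^2/d-1|>\epsilon)\le2e^{-d\epsilon^2/8}$ to the squared norms of $\xi_i$ and $(\xi_i\pm\xi_k)/\sqrt2$, and the Gaussian tail bound to $\langle\xi_l,y\rangle$. A union bound gives $\Pr(\mathcal E^c)\le4K^3e^{-d\epsilon^2/8}\le1/d$.

On $\mathcal E$, for $i\ne k$,
$$\tfrac12\|x_i-x_k\|^2=(1\pm4\epsilon)\big(1+\tfrac12\|\theta_i-\theta_k\|^2\big),\tag{4}$$
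where $1\pm4\epsilon$ denotes a number in $[1-4\epsilon,1+4\epsilon]$. Indeed, with $z=\|\theta_i-\theta_k\|$, the additive error is at most $2\epsilon(1+z)\le4\epsilon(1+z^2/2)$.

**A random pair of clients** Fix the data and a row-stochastic matrix $w$, ignoring zero columns. Let $p_j(i)=w_{ij}/\sum_kw_{kj}$, and suppose that $\phi_j=\sum_ip_j(i)x_i$. Every optimal fit has this form, because $\nabla_\Phi F_\lambda=0$.

Draw a uniform client $I$, then a model $J$ with probabilities $w_{Ij}$, then a fresh client $I'\sim p_J$. We write $\mathsf P$, $\mathsf E$ and $H$ for probability, expectation and entropy over these draws. Given $J$, the clients $I$ and $I'$ are i.i.d. Moreover,
$$\phi_J=\mathsf E[x_{I'}\mid I,J],\qquad\hat\theta_I=\mathsf E[\phi_J\mid I]=\mathsf E[x_{I'}\mid I].$$
Define $s_i=\mathsf P(I'=i\mid I=i)$, $s=\mathsf P(I'=I)$, and
$$D=\mathsf E\|x_I-\phi_J\|^2=\tfrac12\mathsf E\|x_I-x_{I'}\|^2,\qquad V=\tfrac12\mathsf E\|\theta_I-\theta_{I'}\|^2.$$
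On $\mathcal E$,
$$D=(1\pm4\epsilon)(V+1-s),\qquad L\le V+s+6\epsilon(1+V).\tag{5}$$
The first relation averages (4). For the second, Jensen's inequality gives
$$L\le\mathsf E\|\phi_J-\theta_I\|^2=\mathsf E\|x_{I'}-\theta_I\|^2-D,$$
and (3) gives $\mathsf E\|x_{I'}-\theta_I\|^2\le2V+1+2\epsilon(1+V)$.

**Variational formula** For any such $w$, Jensen's inequality also gives
$$F_\lambda(\Phi,\pi)\le\log K-H(I\mid J)+\mathrm{KL}(\mathsf P_J\,\|\,\pi)+\tfrac\lambda2D,\tag{6}$$
with equality when $w$ is given by (2).

The choice $\phi_j=x_j$ with uniform $\pi$ is feasible in both variants and has $F_\lambda\le\log K$. Hence every optimal fit satisfies
$$\tfrac\lambda2D\le H(I\mid J)\le H(I\mid I')\le\log2+(1-s)\log K,\tag{7}$$
where the last two steps are data processing and Fano's inequality.

Write $c_K=\lambda/\log K$. Since $H(I\mid J)\le\log K$ and $\mathsf E\|\hat\theta_I-x_I\|^2\le D$, every optimal fit also satisfies
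$$\Big|\sqrt L-\sqrt{\mathsf E\|\xi_I\|^2}\Big|\le\sqrt D\le\sqrt{2/c_K}.\tag{8}$$
Relations (6)–(8) do not require $\mathcal E$.

**Hard instances** Let $r=K/m$. Choose unit vectors $\zeta_1,\dots,\zeta_r$ whose pairwise inner products are at most $\epsilon$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Split the clients into $r$ groups of size $m$, and let $g(i)$ be the group of $i$. Given constants $0<a\le b$ and *levels* $\tau_i\in[a,b]$ that are constant on groups, set $\theta_i=\sqrt{\tau_i}\,\zeta_{g(i)}$. We write $i\sim j$ if $g(i)=g(j)$. On $\mathcal E$,
$$\langle x_i,x_j\rangle=\mathbf 1\{i=j\}+\tau_i\mathbf 1\{i\sim j\}+O(\epsilon).\tag{9}$$
The weights that client $i$ places on the data of its friends and of strangers are
$$u_i=\mathsf P(I'\sim i,\ I'\ne i\mid I=i),\qquad v_i=1-s_i-u_i.$$
Finally, put
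$$h=1-\gamma+c_K/2,\qquad f_i=c_K(1+\tau_i)/2.$$
Lemma 1 below shows that $1$, $h$ and $f_i$ are the costs, in units of $\log K$, of relying on oneself, on friends and on strangers.

## B Proof of the Square-Root Law

**Proof of Theorem 1(a).** We may assume $\delta<\rho$. Put $a=\rho-\delta/2$ and $b=\rho-\delta/4$. Take the hard instance whose $r$ levels are equally spaced in $[a,b]$, and work on $\mathcal E$.

By (8), there is a constant $C$ such that, for large $K$, $L\ge1-\delta$ whenever $c_K\ge C$. It remains to treat $c_K\le C$. All estimates below are uniform over this range.

Since $\gamma b<1-\gamma$, the constant $\mu=1-\gamma-b/(1+b)$ is positive. A minimum is at most a weighted average, so
$$\min\{1,f_i\}\le\frac{\tau_i+f_i}{1+\tau_i}=\frac{\tau_i}{1+\tau_i}+\frac{c_K}2\le h-\mu.$$
Thus relying on friends is strictly suboptimal at every temperature. Because $s_i+u_i+v_i=1$, Lemma 1(i) gives
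$$\frac1K\sum_i\Big(\mu u_i+|f_i-1|\min\{s_i,v_i\}\Big)=o(1).\tag{10}$$

Fix a small $\eta\in(0,1/2)$, and call client $i$ *critical* if $|f_i-1|<\eta$. If a critical client exists, then $c_K\ge f_i>1/2$, as $\tau_i\le1$. The levels of the critical clients therefore lie in an interval of length $4\eta/c_K\le8\eta$. These clients form a fraction at most $8\eta/(b-a)+1/r$ of all clients.

By (10) and Markov's inequality, all but $o(K)$ noncritical clients have $u_i+\min\{s_i,v_i\}\le\eta$, that is, $\max\{s_i,v_i\}\ge1-\eta$. For them, Lemma 1(ii) gives $L_i\ge a(1-\eta)^2-o(1)$. Hence
$$L\ge a(1-\eta)^2\Big(1-\frac{8\eta}{b-a}\Big)-o(1).$$
This exceeds $\rho-\delta$ for small $\eta$ and large $K$. ∎

**Proof of Theorem 2.** We prove two upper bounds and then the matching lower bounds.

**(1)** Let $c>0$. By (8) and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(1)$ to $\mathbb EL$, uniformly in $\theta$. On $\mathcal E$, relations (5) and (7) give $V=O(1)$ and
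$$V+1-s\le\tfrac2c(1-s)+o(1).$$
Using (5) again,
$$L\le V+s+o(1)\le\big(\tfrac2c-1\big)(1-s)+s+o(1)\le\max\big\{1,\tfrac2c-1\big\}+o(1).$$

**(2)** Let $0<c<2\gamma$ and $\theta\in\Theta_m$. Let $G$ be the group of $I$, and let $m_G\ge m$ be its size. We first show that $s=o(1)$ on $\mathcal E$.

Form a competitor $\tilde w$ by averaging the rows of $w$ within each group. Keep $\pi$, and take the models to be the weighted means under $\tilde w$. The pair $(G,\tilde J)$ has the same law as $(G,J)$. Consequently the KL term in (6) is unchanged and $\tilde V=V$. By (5), $\tilde D-D\le s+o(1)$. Also,
$$H(I\mid\tilde J)=H(G\mid J)+H(I\mid G),\qquad H(I\mid J)=H(G\mid J)+H(I\mid G,J).$$
Optimality and (6) now imply
$$H(I\mid G)-H(I\mid G,J)\le\tfrac\lambda2\big(s+o(1)\big).\tag{11}$$

We have $H(I\mid G)=\mathsf E\log m_G$. Since $I'$ is independent of $I$ given $J$,
$$H(I\mid G,J)\le H(I\mid G,I')\le\log2+\mathsf E\big[\mathbf 1\{I\ne I'\}\log m_G\big].$$
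The left side of (11) is therefore at least $s\log m-\log2$. As $\gamma>c/2$, this forces $s=o(1)$.

Next compare with $\phi_j=\theta_j$ and uniform $\pi$. This gives
$$\tfrac\lambda2D\le\min F_\lambda\le\log(K/m)+\tfrac\lambda2(1+\epsilon).$$
By (5), $V\le2(1-\gamma)/c+o(1)$, and the same bound holds for $L$.

**(3)** For the lower bounds, take a hard instance with one constant level $\tau$, and work on $\mathcal E$.

Suppose that $c<\infty$ and $0<\tau<\min\{2(1-\gamma)/c,\ 2/c-1\}$, where $\tau$ is arbitrary if $c=0$. Then $f_i$ is eventually below both $h$ and $1$ by a constant. Lemma 1 gives $\frac1K\sum_iv_i\to1$ and $L\ge\tau-o(1)$. The minimum equals its first term when $c<2\gamma$ and its second when $c>2\gamma$. Letting $\tau$ increase gives the lower bounds $\infty$, $2(1-\gamma)/c$ and $2/c-1$ in the three cases. The last is trivial if it is not positive.

If $2\gamma<c<\infty$, we may instead take $\tau=2/c$. Then $h$ and $f_i$ both eventually exceed $1$ by a constant, so Lemma 1 gives $s\to1$ and $L\ge1-o(1)$. If $c=\infty$, the same bound follows from (8). ∎

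**Proof of Theorem 1(b).** Apply Theorem 2 with $c=2$ if $\gamma\le1/2$, and with $c$ slightly below $2\gamma$ otherwise. ∎

**Lemma 1.** *Under Assumption 1, take a hard instance with fixed $a$ and $b$. On $\mathcal E$, every optimal fit with either prior satisfies*

*(i) $\frac1K\sum_i\big(s_i+hu_i+f_iv_i-\min\{1,f_i\}\big)\le(1+c_K)\,o(1)$;*

*(ii) $L_i\ge s_i^2+\tau_iv_i^2-o(1)$ for every $i$.*

*The $o(1)$ terms do not depend on $\lambda$, $i$ or the fit.*

*Proof.* Let $u$ and $v$ be the averages of the $u_i$ and $v_i$. Revealing whether $I$ equals $I'$, is a friend of $I'$, or is a stranger to $I'$ gives
$$H(I\mid J)\le H(I\mid I')\le\log3+u\log m+v\log K.$$
Because $(I,I')$ is exchangeable,
$$V=\tfrac12\mathsf E\big[(\tau_I+\tau_{I'})\mathbf 1\{I\not\sim I'\}\big]+O(\epsilon)=\frac1K\sum_i\tau_iv_i+O(\epsilon).$$
Substituting into (5) and the equality case of (6), and dropping the KL term, yields
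$$\frac{\min F_\lambda}{\log K}\ge\frac1K\sum_i(s_i+hu_i+f_iv_i)-(1+c_K)\,o(1).$$

For an upper bound, let $N=\{i:f_i<1\}$. Take $\pi$ uniform, $\phi_j=0$ for $j\in N$, and $\phi_j=x_j$ otherwise. The term of (1) for a client outside $N$ is at most $\log K$. For $i\in N$, it is at most $\log(K/|N|)+\frac\lambda2\|x_i\|^2$. Using (9) and $\frac{|N|}K\log\frac K{|N|}\le1$, we obtain
$$\frac{\min F_\lambda}{\log K}\le\frac1K\sum_i\min\{1,f_i\}+(1+c_K)\,o(1).$$
This proves (i).

For (ii), let $e=\hat\theta_i-\theta_i=\mathsf E[x_{I'}\mid I=i]-\theta_i$. By (3) and the near-orthogonality of the $\zeta_g$,
$$\langle e,\xi_i\rangle=s_i+O(\epsilon),\qquad\langle e,\theta_i\rangle=-\tau_iv_i+O(\epsilon).$$
Now apply $\|e\|^2\ge2\langle e,y\rangle-\|y\|^2$ with $y=s_i\xi_i-v_i\theta_i$. ∎

## C Proof for the Iterates

**Proof of Theorem 3.** We work on $\mathcal E$. All $o(1)$ terms are uniform in the round and in the step sizes.

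For (a), assume $\delta<\rho$ and put $\tau=\rho-\delta/2$. Since $\gamma(1+\tau)<1$, we can fix $c_0$ with $\gamma<c_0<1/(1+\tau)$.

**(1)** Suppose $\lambda\le c_0\log K$. Use the hard instance with constant level $\tau$, and put $\nu=\frac12(1-c_0(1+\tau))>0$. Note that $m\le K^{1-2\nu+o(1)}$.

Call a vector *diffuse* if it equals $\sum_iq_ix_i$, where $q\ge0$, $\sum_iq_i\le1$, and every group has $q$-mass at most $K^{-\nu}$. Diffuse vectors form a convex set containing $0$. Their inner products with every $x_i$ and every $\theta_i$ are $o(1)$. We show by induction that
$$\phi_j^t=\omega_j^t\phi_j^0+\psi_j^t,\qquad\omega_j^t\in[0,1],\quad\psi_j^t\text{ diffuse}.\tag{12}$$

This holds for $t=0$. Assume it for all rounds before $t$. Expanding the squares in $A^t$ gives
$$w^t_{ij}=\frac{z_jM_{ij}}{Z_i},\qquad Z_i=\sum_jz_jM_{ij}.$$
Here $z$ is a positive probability vector that does not depend on $i$, and $\log M_{ij}$ is a convex combination of the numbers $\lambda\langle x_i,\phi_j^{t'}\rangle$ with $t'<t$. By (9) and (12),
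$$M_{ij}\ge K^{-o(1)},\qquad M_{ij}\le K^{o(1)}\ \text{ if }i\not\sim j,\qquad\sum_{i:\,i\sim j}M_{ij}\le K^{1-2\nu+o(1)}.\tag{13}$$
For the last bound, the sum is at most $K^{o(1)}(K^{c_0(1+\tau)}+mK^{c_0\tau})$, and $\gamma<c_0$.

It follows that $Z_i\ge K^{-o(1)}$ and $\sum_iZ_i\le K^{1+o(1)}$. By the Cauchy–Schwarz inequality, $\sum_i1/Z_i\ge K^{1-o(1)}$. Therefore
$$p_j^t(i)=\frac{M_{ij}/Z_i}{\sum_kM_{kj}/Z_k}\le K^{-1+o(1)}M_{ij}.$$
For large $K$, every group thus has $p_j^t$-mass at most $K^{-2\nu+o(1)}\le K^{-\nu}$. The M-step moves $\phi_j$ toward a diffuse vector, which proves (12).

Finally, (13) gives
$$\frac1K\sum_j\sum_{i:\,i\sim j}w^t_{ij}\le K^{-2\nu+o(1)}.$$
By (12), $\langle\phi_j^t,\theta_i\rangle$ is $o(1)$ if $i\not\sim j$ and $O(1)$ otherwise. Hence $\frac1K\sum_i\langle\hat\theta_i^t,\theta_i\rangle=o(1)$, and so $L^t\ge\tau-o(1)$.

**(2)** Suppose $\lambda>c_0\log K$. Use the hard instance with constant level $2/c_0$, and now put $\nu=(c_0-\gamma)/2$. Let $\Delta=O(1)$ be the diameter of the data. We show by induction that $\|\phi_j^t-x_j\|\le\Delta K^{-\nu}$.

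If this holds before round $t$, then $A^t_{ij}=\lambda(\frac12\|x_i-x_j\|^2+o(1))$. Since $w^t_{ij}\le e^{A^t_{ii}-A^t_{ij}}$, we have $w^t_{ij}\le K^{-c_0+o(1)}$ for distinct friends and $w^t_{ij}\le K^{-2+o(1)}$ for strangers.

For large $K$, the off-diagonal entries of any row or column of $w^t$ therefore sum to at most $K^{-\nu}$. Thus $w^t_{jj}$ and $p_j^t(j)$ are both at least $1-K^{-\nu}$, which closes the induction. It also gives $\|\hat\theta_i^t-x_i\|\le2\Delta K^{-\nu}$, so $L^t=1+o(1)$. This completes (a).

**(3)** For (b), use any constant level $\tau>\max\{C,0\}$, and put $\nu=(1-\gamma)/2$. By a Gaussian union bound, with probability tending to one, all $\langle\phi_j^0,x_i\rangle$ and $\langle\phi_j^0,\theta_i\rangle$ are $O(\epsilon)$. Since $\lambda=O(\log K)$, hypothesis (12) now gives $M_{ij}=K^{o(1)}$ for all pairs, so (13) holds. The rest of step (1) applies unchanged and yields $L^t\ge\tau-o(1)$. ∎

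## D Proof for Individual Clients

Write $\kappa=\kappa(K)$ and $\mathsf E_i=\mathsf E[\,\cdot\mid I=i]$.

**Proof of Theorem 4.** We work on $\mathcal E$ and use Lemma 2 below.

**(a)** By (3) and Lemma 2,
$$\langle\hat\theta_i-\theta_i,\xi_i\rangle\le s_i+\epsilon+\epsilon\,\mathsf E_i\|\theta_{I'}-\theta_i\|\le s_i+\epsilon\big(1+2\sqrt{1+\epsilon}+2\sqrt{\kappa/\lambda}\big).$$
Applying Lemma 2 once more,
$$\begin{aligned}L_i&=\|\hat\theta_i-x_i\|^2+2\langle\hat\theta_i-\theta_i,\xi_i\rangle-\|\xi_i\|^2\\&\le1+(1-s_i)(\kappa/\lambda-2)+\epsilon\big(8+4\sqrt{\kappa/\lambda}\big).\end{aligned}$$
The claim follows from $1/K\le s_i\le1$.

**(b)** We use the location of the mean-field Potts transition (Ellis and Wang, 1990; Costeniuc et al., 2005) in the following form. Every probability vector $p$ on $K$ points satisfies
$$\log K-H(p)\ge\frac\kappa2\Big(\|p\|^2-\frac1K\Big).\tag{14}$$
For $K=2$, this is Pinsker's inequality.

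Let the $\theta_i$ be orthogonal with squared norm $\tau$. Let $\bar x$ be the mean of the data, and put $D_0=\frac1K\sum_i\|x_i-\bar x\|^2$. By (4),
$$D=(1+\tau)(1-s)+O(\epsilon),\qquad D_0=(1+\tau)(1-1/K)+O(\epsilon).$$

First suppose $\kappa/\lambda>2$, and choose $0<\tau<\kappa/\lambda-1$. Placing all models at $\bar x$ gives $F_\lambda=\lambda D_0/2$. Since $s=\mathsf E\|p_J\|^2$, relations (6) and (14) imply
$$\kappa\,(s-1/K)\le\lambda(D_0-D)=\lambda(1+\tau)(s-1/K)+O(\epsilon).$$
Hence $s\to1/K$, and
$$\frac1K\sum_i\|\hat\theta_i-\bar x\|^2\le\mathsf E\|\phi_J-\bar x\|^2=D_0-D\to0.$$
As $K$ is fixed, every $L_i$ tends to $1/K+\tau(1-1/K)$. This approaches $R$ as $\tau\uparrow\kappa/\lambda-1$.

Now suppose $\kappa/\lambda\le2$, so that $R=1$. Relations (5) and (8) give $1-s_i\le K(1-s)=O(1/\tau)$. By Lemma 2, $\|\hat\theta_i-x_i\|^2=O(1/\tau)$. For large $\tau$ and $d$, every client therefore has $L_i\ge1-\delta$. ∎

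The remaining lemma refines the bound $\lambda\|x_i-\hat\theta_i\|^2\le2\log K$, which follows from the score inequality of Jiang and Zhang (2009). The additional factor $1-s_i$ is what makes Theorem 4 exact.

**Lemma 2.** *For any data and any optimal fit with the shared prior, every client satisfies*
$$\lambda\|x_i-\hat\theta_i\|^2\le\kappa\,(1-s_i),\qquad s_i\ge1/K,\qquad\mathsf E_i\|x_{I'}-x_i\|\le2\sqrt{\kappa/\lambda}.$$

*Proof.* We use two facts from Lindsay (1983). First, the mixture likelihood of $K$ observations has a maximizer over all mixing distributions with at most $K$ atoms. Every optimal fit is therefore such a maximizer. Second, with $Z_k=\sum_j\pi_je^{-\lambda\|x_k-\phi_j\|^2/2}$, a maximizer satisfies
$$\frac1K\sum_k\frac{e^{-\lambda\|x_k-z\|^2/2}}{Z_k}\le1\qquad\text{for all }z\in\mathbb R^d,$$
with equality at its atoms. For $\pi_j>0$, taking $z=\phi_j+y$ gives
$$\sum_kp_j(k)\,e^{\lambda\langle y,\,x_k-\phi_j\rangle}\le e^{\lambda\|y\|^2/2}.\tag{15}$$

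Put $p=p_j(i)\in(0,1)$. We claim that
$$\lambda\|x_i-\phi_j\|^2\le(1-p)\,\kappa(1/p).\tag{16}$$
Let $\chi=(x_i-\phi_j)/(1-p)$, which we may assume is nonzero. Under $p_j$ conditioned on $k\ne i$, the mean of $x_k-\phi_j$ is $-p\chi$. Take $y=t\chi/(\lambda\|\chi\|^2)$ in (15), and apply Jensen's inequality to the terms with $k\ne i$. For every real $t$, this gives
$$pe^{(1-p)t}+(1-p)e^{-pt}\le\exp\Big(\frac{t^2}{2\lambda\|\chi\|^2}\Big).$$

If $p\ne1/2$, choose the Kearns–Saul extremal value $t=2\ell$, where $\ell=\log\frac{1-p}p$. The left side equals $e^{(1-2p)\ell}$, so $\lambda\|\chi\|^2\le2\ell/(1-2p)$. If $p=1/2$, letting $t\to0$ gives $\lambda\|\chi\|^2\le4$. In both cases, multiplying by $(1-p)^2$ proves (16).

The function $\kappa(\cdot)$ is concave, because
$$\kappa(1+z)=2\int_0^1\frac{z}{1-t+tz}\,dt$$
and each integrand is concave in $z>0$. Moreover,
$$\mathsf E_i\frac1{p_J(i)}=\sum_j\sum_kw_{kj}=K,\qquad\mathsf E_i\,p_J(i)=s_i.$$
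Jensen's inequality gives $s_i\ge1/K$ and $\mathsf E_i\,\kappa(1/p_J(i))\le\kappa$. By (16) and the Cauchy–Schwarz inequality,
$$\lambda\|x_i-\hat\theta_i\|^2\le\lambda\big(\mathsf E_i\|x_i-\phi_J\|\big)^2\le\mathsf E_i[1-p_J(i)]\cdot\mathsf E_i\,\kappa\big(1/p_J(i)\big)\le\kappa\,(1-s_i).$$

For each $j$, (16) and concavity also give
$$\lambda\sum_kp_j(k)\|x_k-\phi_j\|^2\le\sum_kp_j(k)\,\kappa\big(1/p_j(k)\big)\le\kappa.$$
Thus $\mathsf E_i\|x_i-\phi_J\|$ and $\mathsf E_i\|x_{I'}-\phi_J\|$ are both at most $\sqrt{\kappa/\lambda}$. The triangle inequality gives the last assertion. ∎
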